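# What the Annealed Bray–Moore Complexity Counts: the Metastable States of the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a spin distribution of the Sherrington–Kirkpatrick model a *state* if it obeys detailed balance up to a vanishing error per spin, and if the Glauber dynamics inside it forgets its initial condition, the limit $N\to\infty$ being taken before $t\to\infty$. We prove that the magnetizations of states are exactly the asymptotic solutions of the TAP equations that satisfy an explicit nonlinear strengthening of Plefka's criterion. We then count the states in zero field, distinguishing those at extensive distance. At every temperature $0<T<1$ their total annealed complexity is strictly positive and is given by a solution of the Bray–Moore saddle point equations. This solution breaks the Becchi–Rouet–Stora–Tyutin supersymmetry and satisfies Plefka's criterion strictly.

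## Introduction

The complexity of a glass is meant to be the logarithm of the number of its metastable states. In the Sherrington–Kirkpatrick (SK) model one computes instead the number of solutions of the Thouless–Anderson–Palmer (TAP) equations [1]. The annealed computation has two well known saddle points. That of Bray and Moore (BM) [2] breaks the Becchi–Rouet–Stora–Tyutin (BRST) supersymmetry, and that of Cavagna, Giardina, Parisi and Mézard [3] preserves it.

Crisanti, Leuzzi, Parisi and Rizzo [4] derived both from one functional and found difficulties with each. The supersymmetric solution violates Plefka's criterion [5]. The BM solution passes this test numerically, but the test is only a necessary one, and the signed count built on this solution has a vanishing prefactor [6].

Which TAP solutions are states of the spin system? Does either saddle point give their number?

Later work clarified the geometry of the TAP functional. The BM solutions have a soft mode and come in nearly coalescent minimum–saddle pairs [7]; see [8] for further developments. Rigorous results now cover the modulus of the determinant [9, 10], the relation of the supersymmetric formula to large deviations of a generalized TAP functional [11], and the count at zero temperature [12]. All these works count stationary points or local optima. In the other direction, the TAP equations have been derived for equilibrium states [13], and the free energy attached to a magnetization is known [14]. These results do not decide whether a given TAP solution far from equilibrium describes a state.

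We start from a definition of state that does not mention the TAP functional. Dynamical definitions of this kind were used by Biroli and Kurchan [15] for spherical models, and our stationarity condition is close to that of [16]. The main results are the following.

*A magnetization belongs to a state if and only if it solves the TAP equations asymptotically and satisfies the inequality (5) below.* This is Theorem 1, proved in Sec. I. Plefka's criterion is the linearization of (5). We build a state around every solution that satisfies (5).

*In zero field, for all $0<T<1$, the total annealed complexity of the states is given by a BM saddle point.* This is Theorem 2, proved in Sec. II. The proof shows analytically that this saddle point exists, breaks the supersymmetry, satisfies (5) and has positive complexity.

Several tools are borrowed. The effective single-spin dynamics goes back to [17], and disorder-dependent initial conditions were treated for spherical models in [18]. We need it for all $2^N$ initial conditions at once (Appendix A). The function in (5) is the Gaussian-channel recursion known from reconstruction problems, where it signals a dynamical transition [19]. Decomposing a measure by a noisy observation is the method of [20]. Our way of making estimates uniform in the magnetization is inspired by [14].

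## I. Identifying the states: the TAP equations and the nonlinear Plefka criterion

### A. States without the TAP functional

For $x,y\in\mathbb R^N$ put $(x,y)=N^{-1}x\cdot y$ and $\|x\|^2=(x,x)$, and let $|x|$ be the Euclidean norm. Functions act on vectors coordinatewise. The index $N$ is usually omitted.

The matrix $J$ is symmetric with zero diagonal, and the $J_{ij}$, $i<j$, are independent centered Gaussians of variance $1/N$. For $\beta=1/T$, an external field $b\in\mathbb R^N$ and $\sigma\in\{\pm1\}^N$, put
$$h=J\sigma+b,\qquad \theta=\tanh\beta h .$$
In the Glauber dynamics spin $i$ flips, $\sigma\to\sigma^i$, at rate $c_i=(1-\sigma_i\theta_i)/2$. The generator is $L=\sum_i(\theta_i-\sigma_i)\partial_i$, where $\partial_if=(f|_{\sigma_i=1}-f|_{\sigma_i=-1})/2$. The semigroup is $P_t$. Thus $P_t\sigma(x)=E_x\sigma(t)$ is the magnetization at time $t$ from the initial condition $x$.

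A probability measure $\nu$ violates detailed balance by the amount
$$\mathfrak d(\nu)=\frac1N\sum_{i,\sigma}\big|\nu(\sigma)c_i(\sigma)-\nu(\sigma^i)c_i(\sigma^i)\big|=\frac1N\sum_iE_\nu\big|E_\nu[\sigma_i\mid\sigma_j,\,j\ne i]-\theta_i\big|. \tag{1}$$
For vector fields $F(\sigma),G(\sigma)$ write $(F,G)_\nu=E_\nu(F,G)$, with norm $\|F\|_\nu$.

**Definition.** A sequence $\nu_N$ is a *state with magnetization* $m_N\in[-1,1]^N$ if
$$\mathfrak d(\nu_N)\to0,\qquad \lim_{t\to\infty}\limsup_{N\to\infty}\|P_t\sigma-m_N\|_{\nu_N}=0 .$$

Let $\mu$ be a law on $[-1,1]$, with average $\langle\cdot\rangle$. We set
$$v=1-m^2,\quad q=\langle m^2\rangle,\quad n_k=\beta^2\langle v^2m^{2k}\rangle,\quad x_P=1-n_0 .$$
For a vector these symbols refer to its empirical law. Plefka's criterion is $x_P\ge0$.

Draw $m$ from $\mu$ and then a spin $\sigma$ of mean $m$. With $Z$ an independent standard Gaussian, define
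$$\Psi_\mu(r)=E\tanh^2\!\big(\tanh^{-1}m+\beta^2r\sigma+\beta\sqrt r\,Z\big)-q . \tag{2}$$
The hyperbolic tangent in (2) is the mean of $\sigma$ given $m$ and $y=\beta^2r\sigma+\beta\sqrt rZ$. Given $m$, the density of $y$ with respect to $N(0,\beta^2r)$ is $e^{-\beta^2r/2}(\cosh y+m\sinh y)$. Symmetrizing in $y$ gives
$$\frac{\Psi_\mu(r)}r=\widehat E\left[\frac{\tanh y}{y}\,\beta^2\Big\langle\frac{v^2}{1-m^2\tanh^2y}\Big\rangle\right], \tag{3}$$
where $\widehat E$ is the normalized average over $N(0,\beta^2r)$ with weight $y\sinh y$. In particular $\Psi_\mu$ decreases when $|m|$ is increased.

**Theorem 1.** *Fix $\beta>0$. For almost every realization of the couplings the following holds along every subsequence of sizes. Let $b$ and $m\in[-1,1]^N$ depend on $J$ in any way, with $\|b\|$ bounded and the empirical law of $m$ converging to $\mu$. Then $m$ is the magnetization of a state if and only if*
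$$\big\|m-\tanh\beta\big(Jm+b-\beta(1-q)m\big)\big\|\to0 \tag{4}$$
*and*
$$\Psi_\mu(r)<r\quad\text{for every }r>0. \tag{5}$$

By (3), $\Psi_\mu(r)/r=n_0+(3n_1-n_0)\beta^2r+O(r^2)$. Hence (5) implies Plefka's criterion. The converse fails, for instance when all $m_i^2$ equal one number $m^2\in(1/3,1)$ and $\beta(1-m^2)$ is slightly below $1$. Such a vector solves (4) for a suitable $b$.

### B. The dynamics on finite time scales

Here $\|J\|_{\rm op},\|b\|\le K$. Constants may depend on $\beta$, $K$ and the times involved, but not on $N$.

A vector field $F$ is *regular* if $\|F\|$ and the operator norm of $(\partial_jF_i)$ are $O(1)$, uniformly in $\sigma$. A scalar $f$ is regular if $f=O(1)$ and $|\nabla f|=O(N^{-1/2})$. The next two statements are proved in Appendix A.

**Lemma 1.**

(i) *One has $\sup|\nabla P_tf|\le e^{O(t)}\sup|\nabla f|$ and ${\rm Var}_xf(\sigma(t))\le O(1)\sup|\nabla f|^2$.*

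(ii) *Regularity is preserved by $P_t$, by matrices of bounded norm, and by coordinatewise maps with bounded first and second derivatives. If $F,G$ are regular, so is $(F,G)$.*

(iii) *Let $X=F^1(\sigma(t_1))\cdots F^k(\sigma(t_k))$ be a coordinatewise product of regular fields with bounded entries. Then $E_xX$ is a regular field of $x$, and $N^{-1}\sum_iX_i$ has variance $O(1/N)$. If $J$, $b$ and the factors are modified within these classes, so that $\theta$ and each $F^l$ change by at most $\epsilon$ in $\sup_\sigma\|\cdot\|$, then $E_xX$ changes by $O(\epsilon)$.*

Define the covariance, the response and the cavity field by
$$C_x(t,s)=\frac1N\sum_j{\rm Cov}_x(\sigma_j(t),\sigma_j(s)),\qquad R_x(t,s)=\frac\beta N\sum_jP_s\big[(1-\theta_j^2)\,\partial_jP_{t-s}\sigma_j\big](x),$$
$$U(t)=h(t)-\int_0^tR_x(t,s)\sigma(s)\,ds .$$
By Lemma 1, $|R_x(t,s)|\le\beta e^{O(t-s)}$ and $C_x(t,s)$ is a regular scalar. Appendix A shows that the integrals $\int_s^{s'}R_x(t,r)dr$ are equicontinuous in the times, and are limits of regular scalars uniformly in $N$ and $x$.

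Given finitely many times $t_l$ and real numbers $\lambda_l$, put
$$d_i=\Big|E_xe^{\,\mathrm i\sum_l\lambda_l(U_i(t_l)-E_xU_i(t_l))}-e^{-\frac12\sum_{l,l'}\lambda_l\lambda_{l'}C_x(t_l,t_{l'})}\Big|,\qquad D(J,b,x)=\frac1N\sum_id_i .$$

**Proposition 2.** *For all $K,\Lambda,\epsilon>0$, all $(t_l,\lambda_l)$ and large $N$,*
$$\mathbb P\Big(\|J\|_{\rm op}\le K,\ \sup_{x,\ \|b\|\le K}D(J,b,x)>\epsilon\Big)\le e^{-\Lambda N}.$$

Call a sequence of matrices *typical* if its norm is bounded and these suprema tend to zero for all $K$ and $(t_l,\lambda_l)$. By equicontinuity, rational parameters suffice. A diagonal argument therefore gives sets $\mathcal T_N$ such that every bounded sequence $J_N\in\mathcal T_N$ is typical, and
$$\mathbb P(\|J\|_{\rm op}\le K,\ J\notin\mathcal T_N)\le e^{-\Lambda N}\quad\text{for all $K,\Lambda$ and large $N$.} \tag{6}$$

### C. Decomposition into states

Assume $\mathfrak d(\nu)\to0$. If each $\varphi_i$ is independent of $\sigma_i$ and $\|\varphi\|=O(1)$, then (1) and Cauchy–Schwarz give $(\sigma-\theta,\varphi)_\nu\to0$.

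For regular $f,F,G$, take $\varphi_i=N\partial_if$ and $\varphi_i=F\cdot\partial_iG-G\cdot\partial_iF$. This gives $E_\nu Lf\to0$ and $(F,LG)_\nu-(LF,G)_\nu\to0$. Integrating in time,
$$E_\nu P_tf-E_\nu f\to0,\qquad (F,P_tG)_\nu-(P_tF,G)_\nu\to0. \tag{7}$$
These relations extend to uniform limits of regular functions. They imply that $\|P_tF\|_\nu$ is nonincreasing in $t$, up to $o(1)$.

Along a subsequence, $C(t)=\lim(\sigma,P_t\sigma)_\nu$ exists and is continuous and bounded. The kernel $C(t+s)=\lim(P_t\sigma,P_s\sigma)_\nu$ is positive semidefinite. By the Bernstein–Widder theorem,
$$C(t)=\int e^{-\lambda t}\varrho(d\lambda)$$
for a probability measure $\varrho$ on $[0,\infty)$.

We call a state *sharp* if $C_x(t,s)$ and $\int_s^{s'}R_x(t,r)dr$ have vanishing variance under $x\sim\nu$, for all times.

**Lemma 3.** *Let $\mathfrak d(\nu)\to0$. Along a subsequence there are decompositions $\nu=\int\nu^y\pi(dy)$ and vectors $m^y$ with*
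$$\lim_{t\to\infty}\limsup_N\int\|P_t\sigma-m^y\|_{\nu^y}^2\,\pi(dy)=0. \tag{8}$$
*For each $\epsilon>0$ there are sets $Y_N$ with $\pi(Y_N)\ge1-\epsilon$ such that every choice $y_N\in Y_N$ gives a sharp state $\nu^{y_N}$ with magnetization $m^{y_N}$.*

*Proof.* Let $f_1,f_2,\dots$ be regular scalars that approximate the quantities in the definition of sharpness at rational times. Fix $n$ and $t_0$. We have
$$L\|F\|^2=2(F,LF)+\frac4N\sum_ic_i|\partial_iF|^2 .$$
Average this over $\nu$ and over $F=P_\tau\sigma$, $\tau\in[t_0,t_0+1]$. It follows that for some such $\tau$,
$$\frac4N\sum_iE_\nu\,c_i|\partial_iP_\tau\sigma|^2\le C(2t_0)-C(\infty)+o(1).$$

Let $y$ be the vector $(P_\tau\sigma,f_1,\dots,f_n)$ with independent $N(0,n^{-2})$ noise added to each coordinate. Let $\nu^y$ be the law of $\sigma$ given $y$, and let $m^y$ be the first block of $y$, truncated to $[-1,1]^N$. On average, $\|P_\tau\sigma-m^y\|^2_{\nu^y}$ and the variances of $f_1,\dots,f_n$ are at most $n^{-2}$.

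Let $T_i(\sigma)$ be the total variation distance between the laws of $y$ at $\sigma$ and at $\sigma^i$. It is $O(n)\big(|\partial_iP_\tau\sigma|+\sum_k|\partial_if_k|\big)$. The first expression in (1) gives
$$\int\mathfrak d(\nu^y)\pi(dy)\le\mathfrak d(\nu)+\frac2N\sum_iE_\nu c_iT_i\le O(n)\sqrt{C(2t_0)-C(\infty)}+o(1).$$
Let $n,t_0\to\infty$ slowly with $N$, so that the right side vanishes. Since $\|P_t\sigma-P_\tau\sigma\|_\nu^2=C(2t)+C(2\tau)-2C(t+\tau)+o(1)$, we obtain (8).

Finally choose $t_k$ at which the upper limit in (8) is below $\epsilon4^{-k-1}$. Let $Y_N$ be the set where $\|P_{t_k}\sigma-m^y\|^2_{\nu^y}\le2^{-k}$ for $k\le k_N$, and where $\mathfrak d(\nu^y)$ and the variances of $f_1,\dots,f_{k_N}$ are at most $1/k_N$. If $k_N\to\infty$ slowly, Markov's inequality gives $\pi(Y_N)\ge1-\epsilon$. ∎

### D. The conditions are necessary

Given a law for a real variable $a$, with $q=E\tanh^2\beta a$, its *cavity law* is the law of $(a,\sigma,h)$ defined by
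$$E[\sigma\mid a]=\tanh\beta a,\qquad h=a+\beta(1-q)\sigma+\sqrt{1-q}\,Z. \tag{9}$$

**Proposition 4.** *Let $J$ be typical and let $\nu$ be a sharp state with magnetization $m$. Put $a=Jm+b-\beta(1-q)m$, and let $w$ be any vector with $\|w\|=O(1)$. Draw $\sigma$ from $\nu$ and a site $i$ uniformly. In every limit law of $(w_i,m_i,a_i,\sigma_i,h_i)$ one has $m=\tanh\beta a$, Eq. (9) holds with $Z$ independent of $(w,a,\sigma)$, and (5) holds.*

*Proof.* We pass to subsequences freely and write $E$ for limit averages. Unbounded variables occur only linearly, multiplied by bounded ones. Their $L^2$ bounds therefore justify the passage to the limit.

*Step 1: the kernels.* Note that $C(\infty)=q$. By sharpness and (7), $C_x(t,s)\to C(|t-s|)-C(t+s)$ in probability, for $x$ drawn from $\nu$ or from any $\nu P_\delta$. Moreover
$$\int_s^tR_x(t,r)dr=P_s\Big[\int_0^{t-s}R_\cdot(t-s,r)dr\Big](x).$$
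So the left side converges in the same sense to $\int_0^{t-s}R$, for a function with $|R(t)|\le\beta e^{O(t)}$. By approximation with Riemann sums, we may replace $R_x(t,s)$ by $R(t-s)$ in $U$.

For $z>0$ with $\int e^{-zt}|R|\,dt<\infty$, put
$$\chi_z=\int_0^\infty e^{-zt}R\,dt,\qquad m_z=\int_0^\infty ze^{-zt}P_t\sigma\,dt,\qquad a_z=Jm_z+b-\chi_zm_z .$$
The fields $m_z,a_z$ are uniform limits of regular fields. With $k_z=z/(z+\lambda)$, define also
$$\phi_z=\int_{\lambda>0}k_z\,d\varrho,\qquad \Gamma(z,z')=\int\lambda k_zk_{z'}\,d\varrho,\qquad \gamma_z=\frac{\Gamma(z,z)}z=\int k_z(1-k_z)\,d\varrho .$$

*Step 2: the increments of $a_z$ are Gaussian.* The variable
$$\int_0^\infty ze^{-zt}U(t)dt=\int_0^\infty ze^{-zt}(h(t)-\chi_z\sigma(t))dt$$
has conditional mean $a_z(\sigma(0))$. By Proposition 2, its fluctuations at a random site, given $\sigma(0)$, are in the limit jointly Gaussian for $z,z'$. Their covariance is the double transform of $C(|t-s|)-C(t+s)$, which is $2\Gamma(z,z')/(z+z')$.

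Split this fluctuation at time $\delta$. It equals
$$X_z=e^{-z\delta}a_z(\sigma(\delta))-a_z(\sigma(0))+\int_0^\delta ze^{-zt}(h(t)-\chi_z\sigma(t))dt$$
plus $e^{-z\delta}$ times the corresponding fluctuation started from $\sigma(\delta)$. Proposition 2 applies to that initial condition too, so we may divide the characteristic functions. Thus $(X_z,X_{z'})$ is in the limit centered Gaussian and independent of the variables at time zero. Its covariance is
$$\big(1-e^{-(z+z')\delta}\big)\frac{2\Gamma(z,z')}{z+z'}=2\delta\,\Gamma(z,z')+O(\delta^2).$$
The increment of $a_z$ over $[0,\delta]$ is $X_z+O(\delta)$ in $L^2$.

*Step 3: an integration by parts.* Put $\mathcal E(F,G)=\lim_{\delta\to0}\delta^{-1}\lim_N(F,G-P_\delta G)_\nu$. By (7), the inner limit is half the mean product of the increments of $F$ and $G$. Directly from the definitions, for bounded $F$,
$$\mathcal E(F,m_z)=zE[F(\sigma-m_z)],\quad \mathcal E(F,a_z)=zE[F(h-\chi_z\sigma-a_z)].$$
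Also $\mathcal E(a_z,\sigma)=E[a_z(\sigma-\theta)]$.

Let $F=f(w,m,a,\sigma,a_{z'})$, with $f$ smooth and bounded together with its derivatives, and let $f'$ be the derivative in the last variable. The increment of $F$ is $f'X_{z'}$, up to three errors: $O(X_{z'}^2)$, a term $O(\delta)$ in $L^2$, and $O(1)$ on the event that the spin flips. That event has probability at most $\delta$. By Hölder's inequality the errors, multiplied by the increment of $a_z$, contribute $O(\delta^{5/4})$. Hence
$$E[(h-\chi_z\sigma-a_z)f]=\frac{\Gamma(z,z')}z\,Ef'. \tag{10}$$
The same expansion gives $\mathcal E(g(a_z),g(a_z))=z\gamma_zEg'(a_z)^2$ for such a function $g$.

*Step 4: the reaction term.* Taking $f=\sigma$ in (10) gives $\mathcal E(\sigma,a_z)=0$, that is, $E[a_z(\sigma-\theta)]=0$. By (1), $E[\sigma\mid w,m,a,h]=\theta$.

Now take $f=\sigma-\tanh\beta a_{z'}$ and let $z'\to\infty$, so that $a_{z'}\to h$. Equation (10) becomes
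$$-\chi_zE(1-\theta^2)=-\beta(1-q-\phi_z)E(1-\theta^2).$$
Since $h$ is finite, $E(1-\theta^2)>0$, and so $\chi_z=\beta(1-q-\phi_z)$. Uniqueness of Laplace transforms gives $R=-\beta C'$. This function is integrable, so all $z>0$ are allowed above. Also $q<1$, because $-C'(0)=E(1-\theta^2)>0$.

*Step 5: the TAP equations.* As $z_0\to0$ we have $a_{z_0}\to a$, because $\nu$ is a state, and $\Gamma(z_0,z)/z_0\to\phi_z$. Subtract (10) for the pair $(z,z)$ from (10) for the pair $(z_0,z)$, and let $z_0\to0$:
$$E[(a_z-a-\beta\phi_z\sigma)f]=(\phi_z-\gamma_z)Ef'.$$
By Stein's characterization of the Gaussian law,
$$a_z=a+\beta\phi_z\sigma+\sqrt{\phi_z-\gamma_z}\,Z, \tag{11}$$
with $Z$ independent of $(w,m,a,\sigma)$. Letting $z\to\infty$ gives the formula for $h$ in (9).

Applying (7) with a constant field $F$ gives $E[\sigma\mid w,m,a]=m$. By Bayes' rule, the odds of $\sigma=1$ given also $h$ are $e^{2\beta(h-a)}(1+m)/(1-m)$. They must equal $e^{2\beta h}$, so $m=\tanh\beta a$.

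*Step 6: the criterion.* Let $g(x)=E\tanh\beta(x+\sqrt{\gamma_z}Z')$ and $F=g(a_z)$. By Step 3,
$$0\le E(F-m_z)^2+z^{-1}\mathcal E(F-m_z,F-m_z)=E[g^2+\gamma_zg'^2]-2E[g\sigma]+q+\phi_z .$$
Put $\hat m=\tanh\beta(a_z+\sqrt{\gamma_z}Z')$. Since $\gamma_z>0$ and $\tanh$ is not affine, Bessel's inequality in $Z'$ gives $E[g^2+\gamma_zg'^2]<E\hat m^2$. By (11) and (2),
$$E[g\sigma]=E[\hat m\sigma]=E\hat m^2=q+\Psi_\mu(\phi_z).$$
Hence $\Psi_\mu(\phi_z)<\phi_z$. The values $\phi_z$ fill $(0,1-q)$. For $r\ge1-q$, (5) follows from $\tanh^2<1$. ∎

For an arbitrary state with magnetization $m$, (8) gives $\int\|m^y-m\|^2d\pi\to0$. So every subsequence contains a sharp state with the same magnetization. By (6) and the Borel–Cantelli lemma, $J$ is almost surely typical. This proves the necessity in Theorem 1.

### E. The conditions are sufficient

We first show that a stationary measure with the right local fields cannot split.

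**Lemma 5.** *Let $J$ be typical, with $\|J\|_{\rm op},\|b\|,\|a\|\le K$. Suppose that the empirical law of $m=\tanh\beta a$ converges to a law $\mu$ satisfying (5). Suppose that $\mathfrak d(\nu)\to0$, and that the empirical law of $(a_i,\sigma_i,h_i)$ converges in $\nu$-probability to the cavity law. Then $\nu$ is a state with magnetization $m$. More precisely, $\limsup_N\|P_t\sigma-m\|_\nu\le\epsilon$ for $t\ge t_0(\epsilon,\beta,K,\mu)$.*

*Proof.* Apply Lemma 3. After removing a set of vanishing measure from $Y_N$, every component has the same limit law of $(a,\sigma,h)$.

Take a sequence of components, with parameters $m',a',q'$, and apply Proposition 4 with $w=a$. Given $(a,\sigma)$, the variable
$$h=a'+\beta(1-q')\sigma+\sqrt{1-q'}\,Z'$$
is Gaussian with mean $a+\beta(1-q)\sigma$ and variance $1-q$. Dividing characteristic functions, we find $r=q'-q\ge0$ and $a'=a+\beta r\sigma+\sqrt rZ''$. Therefore $q'=E\tanh^2\beta a'=q+\Psi_\mu(r)$, and (5) forces $r=0$. Thus $\sup_{Y_N}\|m^y-m\|\to0$. By (8), a subsequence of $\nu$ is a state with magnetization $m$.

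Suppose no $t_0$ exists. For each $n$, some sequence satisfying the hypotheses then has $\limsup\|P_n\sigma-m\|_\nu>\epsilon$. By monotonicity in time, a diagonal sequence satisfies the hypotheses and has $\liminf\|P_t\sigma-m\|_\nu\ge\epsilon$ for all $t$. This contradicts the previous paragraph. ∎

It remains to construct such a $\nu$. We do so for an auxiliary matrix, and then transfer the measure to $J$.

*The auxiliary matrix.* Fix a deterministic $a$, and put $m=\tanh\beta a$ and $\bar\sigma=\sigma-m$. Draw independent spins with means $m_i$. Put $J'_{ij}=\tilde J_{ij}+\beta\bar\sigma_i\bar\sigma_j/N$ for $i\neq j$, where $\tilde J$ is an independent SK matrix. The law of $\sigma$ given $J'$ is
$$\nu_{J',a}(\sigma)\propto\exp\Big(\beta a\cdot\sigma+\sum_{i<j}\Big[\beta J'_{ij}\bar\sigma_i\bar\sigma_j-\frac{\beta^2}{2N}\bar\sigma_i^2\bar\sigma_j^2\Big]\Big).$$
Consider the dynamics with local fields $h'=J'\bar\sigma+a+\beta(1-q)m$. Let $Q(J',a)$ be the sum of three bounded quantities, computed under $\nu_{J',a}$:

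- the defect $\mathfrak d$ for these fields;
- the mean bounded-Lipschitz distance between the empirical law of $(a_i,\sigma_i,h'_i)$ and the cavity law of the empirical law of $a$;
- $N^{-1}\|E\,\bar\sigma\bar\sigma^{\mathsf T}\|_{\rm op}$.

Let $\bar Q(a)$ be its mean over $J'$. We claim that $\bar Q(a)\to0$ if $\|a\|$ is bounded and the law of $m$ converges to one satisfying (5).

Since $\bar\sigma_i^2=1+m_i^2-2m_i\sigma_i$, the exact conditional field on spin $i$ is $h_i'$ with $1-q$ replaced by $N^{-1}\sum_{j\ne i}\bar\sigma_j^2$. By the law of large numbers, the first quantity vanishes in mean. So does the second, because $h'=a+\beta(1-q)\sigma+\tilde J\bar\sigma+o(1)$ in norm.

The density of $J'$ with respect to the SK law has second moment $e^{O(N)}$, and $\|J'\|_{\rm op}$ is bounded with high probability. By (6), $J'\in\mathcal T_N$ with high probability. Along subsequences Lemma 5 then applies almost surely, so $\nu_{J',a}$ is a state with magnetization $m$.

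For any $w$ with $\|w\|=1$, the scalar $f=(w,\bar\sigma)$ is regular. The argument for (7) gives $E[fLg-gLf]\to0$ for regular scalars. Since also $L(fg)-fLg-gLf=O(1/N)$, we get $E[fLg]\to0$. Hence
$$Ef^2=E[fP_tf]+o(1)\le2\|P_t\sigma-m\|_\nu+o(1).$$
So the third quantity vanishes too, which proves the claim.

*The transfer.* The set $\mathcal A_a=\{J':Q(J',a)\le2\bar Q(a)\}$ has probability at least $1/2$ under the law of $J'$. Also $\|J'-\tilde J\|_{\rm HS}\le4\beta$. Gaussian concentration therefore gives
$$\mathbb P\big({\rm dist}_{\rm HS}(J,\mathcal A_a)>4\beta+s\big)\le e^{-Ns^2/4}. \tag{12}$$
For each integer $k$, the grid $\{a\in k^{-1}\mathbb Z^N:\|a\|\le k\}$ has at most exponentially many points. So for every $\Lambda$ there are constants $L_k$ such that, with probability at least $1-e^{-\Lambda N}$,
$${\rm dist}_{\rm HS}(J,\mathcal A_a)\le L_k\quad\text{for every $k$ and every $a$ in the $k$-th grid.} \tag{13}$$

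Now let $J$ be typical and satisfy (13), and let $m$ satisfy (4) and (5). Put $a=Jm+b-\beta(1-q)m$, so that $h=J(\sigma-m)+a+\beta(1-q)m$. Round each $a_i$ *away from zero* to $k^{-1}\mathbb Z$, obtaining $a^k$. By (3), every limit law of $m^k=\tanh\beta a^k$ still satisfies (5). Thus $\bar Q(a^k)\to0$.

For large fixed $k$, choose $J'\in\mathcal A_{a^k}$ by (13), and let $\nu=\nu_{J',a^k}$. Then
$$\|(J-J')(\sigma-m^k)\|_\nu^2\le\|J-J'\|_{\rm HS}^2\;2\bar Q(a^k)\to0 .$$
Hence $\|h-h'\|_\nu\le O(1/k)+o(1)$. If $k\to\infty$ slowly, $\nu$ satisfies the hypotheses of Lemma 5 for the true couplings. The Borel–Cantelli lemma completes the proof of Theorem 1. ∎

## II. Counting the states: the Bray–Moore saddle point

### A. The annealed complexity

From now on $b=0$ and $\beta>1$. At finite $N$, let
$$\mathcal M(\delta,\tau,\epsilon)=\{m\in[-1,1]^N:\ \mathfrak d(\nu)\le\delta\text{ and }\|P_\tau\sigma-m\|_\nu\le\epsilon\text{ for some }\nu\}.$$
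Let $\mathcal N=\mathcal N(\delta,\tau,\epsilon,\eta)$ be the largest number of points of $\mathcal M$ with mutual distances $\|m-m'\|\ge\eta$.

We now regard $\mu$ as the law of $H=\tanh^{-1}m$, with finite second moment. Define
$$\Delta=\frac{\langle Hm\rangle}{2q}-\frac{\beta^2(1-q)}2,\qquad \Sigma(\mu)=\frac{\Delta^2}{\beta^2}-{\rm KL}\big(\mu\,\|\,N(0,\beta^2q)\big),\qquad \Sigma_*=\sup_{x_P(\mu)\ge0}\Sigma(\mu). \tag{14}$$

**Theorem 2.** *Let $\beta>1$ and $b=0$.*

(a) *For small $\eta$, for $0<\epsilon\le\eta/10$ and for $\tau\ge\tau_0(\epsilon,\beta)$,*
$$\Sigma_*-O(\eta)\le\lim_{\delta\to0}\liminf_N\frac1N\log\mathbb E\mathcal N\le\lim_{\delta\to0}\limsup_N\frac1N\log\mathbb E\mathcal N\le\Sigma_* ,$$
*where the constant in $O(\eta)$ depends only on $\beta$.*

(b) *The supremum in (14) is attained. Every maximizer has the form*
$$\mu(dH)=\frac1I\exp\Big(-\frac{(H-\Delta m)^2}{2\beta^2q}+\lambda m^2\Big)\frac{dH}{\sqrt{2\pi\beta^2q}},\qquad \lambda=\Delta-\frac1{2q}+\frac{\langle(H-\Delta m)^2\rangle}{2\beta^2q^2}, \tag{15}$$
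*where $I$ is the normalization. It satisfies (5), $x_P>0$, $\Delta>0$ and $\lambda>0$, and*
$$\Sigma_*=-\lambda q-\Delta(1-q)-\frac{\Delta^2}{2\beta^2}+\log I. \tag{16}$$

(c) *$\Sigma_*$ is positive and strictly increasing in $\beta$.*

Together with the definitions of $q$ and $\Delta$, Eqs. (15) and (16) are the BM equations for the total complexity. In the notation of [4] they have $u=0$ and $B=0$, and the BRST relations would require $\Delta=\lambda=0$. At any solution, the right side of (16) equals $\Sigma(\mu)$. Thus $\Sigma_*$ is the largest value among the solutions that obey Plefka's criterion.

We begin with attainment. Put $S=\beta^2(1-q)$. If $x_P\ge0$, then $S\le\beta$ and $q\ge1-1/\beta$. Let
$$\alpha=\frac{\langle Hm\rangle}{\beta q}\le\alpha_2=\Big(\frac{\langle H^2\rangle}{\beta^2q}\Big)^{1/2}.$$
Gaussians maximize entropy at fixed second moment, so
$$\Sigma(\mu)\le\frac14\Big(\alpha-\frac S\beta\Big)^2-\frac{\alpha_2^2-1}2+\log\alpha_2. \tag{17}$$
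Hence $\langle H^2\rangle$ is bounded on superlevel sets. On these sets $q$, $\Delta$ and $x_P$ are weakly continuous, and the relative entropy is lower semicontinuous. So the supremum is attained. The same argument shows that $\Sigma_*$ is upper semicontinuous in $\beta$, and that $\sup\{\Sigma:x_P\ge-\omega\}\to\Sigma_*$ as $\omega\to0$.

### B. The upper bound

For $H\in\mathbb R^N$ put $m=\tanh H$ and $G(H)=H+Sm-\beta Jm$, with $S$ computed from $m$. Let $V_\rho$ be the volume of the ball $\|z\|\le\rho$.

The Gaussian vector $Jm$ has covariance $q\,{\rm Id}+mm^{\mathsf T}/N+O(1/N)$. For $\|H\|$ bounded and $q$ bounded below, its density gives
$$\frac{\mathbb P(\|G(H)\|\le\rho)}{V_\rho}\,e^{N\beta^2(1-q)^2/2}=\frac{e^{-|H|^2/2\beta^2q}}{(2\pi\beta^2q)^{N/2}}\;e^{N[\Delta^2/\beta^2+O(\rho)+o(1)]}. \tag{18}$$

The second factor on the left is the determinant of the Hessian, in the following sense. Given a matrix $J'$, for $d\in(0,1]^N$ and $\omega\ge0$ put
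$$M(d,\omega)={\rm diag}(1/d)+S+\omega-\beta J',\qquad \ell(d,\omega)=\frac1N\log\det\big[M(d,\omega)\,{\rm diag}\,d\big].$$

**Lemma 6.** *Fix $x_0>0$ and a bound on $\|H\|$. There is $\eta_0>0$ such that, outside an event of superexponentially small probability, each such $H$ has a symmetric matrix $J'$ with $\|J-J'\|_{\rm HS}\le N^{1/4}$ and $\|J'\|_{\rm op}\le3$ for which, uniformly in $H$:*

(i) *$M(v,0)\succeq-o(1)$;*

(ii) *$M(d,0)\succeq\eta_0$ if $x_P\ge x_0$ and $\|d-v\|\le\eta_0$;*

(iii) *$\ell(v,\omega)=\beta^2(1-q)^2/2+O(\sqrt\omega)+o(1)$ for fixed small $\omega>0$, if $x_P\ge-\omega$.*

The proof is in Appendix B. We shall also use the identity
$$[M\,{\rm diag}\,d]^{-1}={\rm Id}-(S+\omega-\beta J')M^{-1}. \tag{19}$$

We always have $\mathcal N\le(O(1)/\eta)^N$. For large $K$ we may therefore restrict to $J\in\mathcal T_N$ with $\|J\|_{\rm op}\le K$ and the property in Lemma 6.

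Call $H$ an *$\epsilon'$-solution* if $\|G(H)\|\le\epsilon'$ and $x_P\ge-\epsilon'$. For small $\delta$ and large $N$, every $m\in\mathcal M(\delta,\tau,\epsilon)$ is within $3\epsilon$ of the magnetization of an $\epsilon'$-solution. Indeed, take counterexamples with $\delta\to0$. By (8) and monotonicity in time, $\int\|m^y-m\|^2d\pi\le\epsilon^2+o(1)$. So Lemma 3 gives a sharp state with magnetization within $2\epsilon$ of $m$, and Proposition 4 gives a contradiction.

It thus suffices to count $\epsilon'$-solutions whose magnetizations are $\eta/3$-separated. Let $H^0$ be one of them, and let $M=M(v,\omega)\succeq\omega/2$. Take $\rho\ll\omega^2$ and $\epsilon'\ll\rho$. For $z$ uniform in $\|z\|\le\rho$, put
$$H=H^0+[M\,{\rm diag}\,v]^{-1}z .$$
By (19), $\|H-H^0\|=O(\rho/\omega)$, and each coordinate of $H-H^0$ has fourth moment $O(\rho^4/\omega^4)$. Consequently $m-m^0=M^{-1}z+O(\rho^2/\omega^2)$ in mean square. Both $(m^0,M^{-1}z)$ and $\|(J-J')M^{-1}z\|$ vanish in mean square. So, for at least half of the $z$,
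$$G(H)=({\rm Id}-\omega M^{-1})z+O(\epsilon'+\rho^2/\omega^2).$$

Since $\|{\rm Id}-\omega M^{-1}\|_{\rm op}\le1$, these $H$ have $\|G(H)\|\le\rho'=\rho+O(\epsilon'+\rho^2/\omega^2)$. They also have $x_P\ge-\omega$. They fill a volume at least $\frac12V_\rho e^{-N\ell(v,\omega)}$, and the sets attached to separated solutions are disjoint.

Integrate (18), with radius $\rho'$, over bounded $H$ with $x_P\ge-\omega$. Split the range of $q$ into short intervals, and apply Cramér's theorem to $(m^2,Hm,v^2)$ under the Gaussian law. By Lemma 6(iii), the mean number of separated solutions has exponential rate at most
$$\sup\{\Sigma:x_P\ge-\omega\}+O(\sqrt\omega)+\log(\rho'/\rho).$$
Let $\epsilon'$, then $\rho$, then $\omega$ tend to zero. This proves the upper bound in (a).

The Gibbs measure has $\mathfrak d=0$, so $\mathcal M(\delta,\tau,2)$ is never empty. Hence $\epsilon'$-solutions exist with probability tending to one. The last estimate then yields
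$$\Sigma_*\ge0. \tag{20}$$

### C. The maximizer breaks the supersymmetry and satisfies the criterion

Let $\mu$ be a maximizer in (14).

*Step 1: $\Delta>0$.* Suppose $s=-\Delta>0$. The image of $\mu$ under $H\mapsto H+sm$ has nonnegative relative entropy with respect to $N(0,\beta^2q)$. Writing this out,
$${\rm KL}(\mu\|N(0,\beta^2q))\ge\langle\log(1+sv)\rangle-\frac{2s\langle Hm\rangle+s^2q}{2\beta^2q}>\frac{s^2}{\beta^2}\Big(2-\frac{1+n_0}2\Big)\ge\frac{\Delta^2}{\beta^2}.$$
This contradicts (20). If $\Delta=0$, then (20) makes $\mu$ Gaussian. The strict Poincaré inequality for $\tanh$ then gives $q<q\,n_0$, which is impossible.

*Step 2: a bound on $\alpha$.* We claim that
$$\alpha\le\frac52-\frac{3S}{2\beta}. \tag{21}$$
This is clear if $\alpha\le1$. Otherwise (17) and (20) give $(\alpha-S/\beta)^2/4\ge(\alpha^2-1)/2-\log\alpha$, which forces $\alpha<5/2$. The right side is at least $\frac12(1+1/\alpha)(\alpha-1)^2\ge\frac7{10}(\alpha-1)^2$. So $\alpha-S/\beta\ge\frac53(\alpha-1)$, and this is (21).

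*Step 3: stationarity.* The functional $\Sigma$ is the entropy, which is concave, plus a smooth function of $\langle H^2\rangle$, $\langle Hm\rangle$ and $q$. The constraint is linear in $\mu$. Hence $\mu$ also maximizes the entropy plus the linearization of that function, under the same constraint. By the Gibbs variational principle,
$$\mu(dH)\propto\exp\big(-pH^2/2+\xi Hm+\kappa m^2-cv^2\big)dH,\qquad c\ge0,\quad c\,x_P=0,$$
where
$$p=\frac1{\beta^2q},\qquad \xi=p\Delta,\qquad \kappa=\Delta-\frac{1-p\langle H^2\rangle+2\xi\langle Hm\rangle}{2q}.$$

Put $Y=\xi(m-Hv)-2\kappa mv-4cmv^2$. Integration by parts reads
$$\langle f'\rangle=\langle(pH-2\xi m+Y)f\rangle. \tag{22}$$
The choices $f=m$ and $f=H$ give
$$\langle Ym\rangle=0,\qquad \langle YH\rangle=2q(\Delta-\kappa). \tag{23}$$
Next, $Y'+2mY=2\xi m^2-2\kappa v^2-4cv^2(1-3m^2)$. So the choice $f=Y$, with (23), gives
$$\beta^2\langle Y^2\rangle=2\kappa x_P-4c(n_0-3n_1). \tag{24}$$
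The left side is strictly positive, since $Y\to\xi>0$ as $H\to\infty$. It measures the breaking of the supersymmetry: $Y=0$ would mean $\mu\propto e^{-pH^2/2}\cosh^{2\xi}H$, the BRST-symmetric form.

*Step 4: the nonlinear criterion.* We prove that
$$\beta^2\Big\langle\frac{v^2}{1-m^2x^2}\Big\rangle=\sum_{k\ge0}n_kx^{2k}<\sum_{k\ge0}\frac{x^{2k}}{2k+1}=\frac{\tanh^{-1}x}x,\qquad 0<x<1, \tag{25}$$
and that $n_1\le1/3$ if $n_0=1$. By (3), inequality (25) implies (5).

Suppose first that $S\le3/2$. Apply Jensen's inequality, with weight $v$, to the concave function $v/(1-x^2+vx^2)$. The left side of (25) is then at most
$$\Big[\frac{1-x^2}{n_0}+\frac{x^2}S\Big]^{-1}\le\frac1{1-x^2/3},$$
which proves (25). If $n_0=1$, Cauchy–Schwarz gives $n_1=1-\beta^2\langle v^3\rangle\le1-1/S\le1/3$.

Suppose now that $S>3/2$. Put
$$w=\beta^2\langle m^2v\rangle=S-n_0>\frac12,\qquad e=\frac{\langle Hmv\rangle}q\in(0,1),\qquad j=\frac{\langle H(m-Hv)\rangle}{2\beta^2q^2}.$$
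Dropping the terms with $c$ from (23) gives
$$2\kappa w\le\Delta(1-e),\qquad \kappa(1-e)\ge\Delta(1-j). \tag{26}$$

Since $1/p=\beta^2-S\ge S^2-S>3/4$, the number $e_0=p/2$ is below $2/3$. Since $|H|\ge|m|$, we have $e\ge wp>e_0$. Using (21), $\beta\le1+\beta^2/4$ and $\beta^2p=1+Sp$, we get
$$j\le\frac{\alpha\beta p}2-\frac{wp^2}2\le\frac{(5\beta-3S)p}4-\frac{p^2}4\le\frac5{16}+\frac{19}{16}e_0-e_0^2 .$$
It follows that
$$\Big(\frac85-e_0\Big)(1-j)-(1-e_0)^2\ge\frac1{10}-\frac{47}{80}e_0+\frac{143}{80}e_0^2-e_0^3\ge\Big(e_0-\frac3{10}\Big)^2+\frac1{100}>0 .$$
In particular $j<1$, so $\kappa>0$ by (26).

The function $(1-e)^2/(8/5-e)$ decreases on $[0,1]$. So (26) gives
$$2w\le\frac{(1-e)^2}{1-j}<\frac85-e .$$
Take $f=m^3v$ in (22). Since $\xi,\kappa,c\ge0$, the right side is at most $p\langle Hmv\rangle$. This gives $5n_1\le2w+e<8/5$, so $n_1<1/3$. For $k\ge2$,
$$n_k\le w\max_{0\le x\le1}(1-x)x^{k-1}\le\frac w{2k}<\frac2{5k}\le\frac1{2k+1}.$$
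Together with $n_0\le1$, these bounds prove (25).

*Step 5: the constraint is inactive.* If $x_P=0$, then $n_1\le1/3$ and the right side of (24) is nonpositive, a contradiction. Hence $x_P>0$ and $c=0$, and (24) gives $\kappa>0$. With $\lambda=\kappa+\Delta\xi/2>0$, the density of Step 3 is (15). Substituting it in (14) gives (16). This proves (b).

### D. The lower bound

Fix a maximizer $\mu$. Choose sets $\mathcal S_N$ with $\mu^{\otimes N}(\mathcal S_N)\to1$ on which the empirical law of $H$, and the empirical means of $H^2$, $Hm$ and $m^2$, converge uniformly to those of $\mu$. Let
$$\mathcal Z=\{H\in\mathcal S_N:\|G(H)\|\le\rho\}.$$
On $\mathcal S_N$, the right side of (18) is the density of $\mu^{\otimes N}$ times $e^{N[\Sigma_*+O(\rho)+o(1)]}$.

Conditionally on a bounded value of $Jm$, the mean of $J$ has bounded norm. By Anderson's inequality the centered part has norm at most $3$ with high probability. So there is $K$, independent of $\rho\le1$, with
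$$\mathbb E\big[{\rm Vol}\,\mathcal Z;\ \|J\|_{\rm op}\le K\big]\ge V_\rho\,e^{N[\Sigma_*-\beta^2(1-q)^2/2-O(\rho)-o(1)]}. \tag{27}$$
Since ${\rm Vol}\,\mathcal S_N\le e^{O(N)}$, we may also impose $J\in\mathcal T_N$, Lemma 6 with $x_0=x_P(\mu)/2$, and (13) with $\Lambda$ large.

*Every point of $\mathcal Z$ gives a state.* If $H\in\mathcal Z$, then $m=\tanh H$ solves the TAP equations exactly in the field $b=G(H)/\beta$. The law $\mu$ satisfies (5), so Sec. I E applies along any sequence of such points. For $\tau\ge\tau_0(\epsilon,\beta)$ and large $N$, it gives $\nu$ with $\mathfrak d(\nu)\le\delta/2$ and $\|P_\tau\sigma-m\|_\nu\le\epsilon/2$ in this field. By Lemma 5, $\tau_0$ does not depend on $\rho$ or $\Lambda$.

Removing the field changes both quantities by $O(\rho)$, by (1) and Lemma 1(iii). Thus $\tanh\mathcal Z\subset\mathcal M(\delta,\tau,\epsilon)$ for small $\rho$.

*A ball of magnetizations carries little volume.* The set $\tanh\mathcal Z$ is covered by at most $\mathcal N$ balls of radius $\eta$ centered in it. Fix one of them. Let $S,v,J'$ belong to its center, and put $\tilde G(H)=H+Sm-\beta J'm$.

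For two points with magnetizations in the ball,
$$\tilde G(H^1)-\tilde G(H^2)=M(d,0)\,{\rm diag}(d)\,(H^1-H^2),$$
where the $d_i$ are secant slopes of $\tanh$ and $\|d-v\|\le4\eta$. By Lemma 6(ii), $\tilde G$ is injective there when $4\eta\le\eta_0$.

By (19), $\ell$ is Lipschitz in $d$ and $\omega$ on this range. So Lemma 6(iii) bounds the Jacobian of $\tilde G$ below by $e^{N[\beta^2(1-q)^2/2-O(\eta)-o(1)]}$.

On $\mathcal Z$ we have $\|\tilde G-\beta(J-J')m\|\le\rho+o(1)$. The matrix $J-J'$ has at most $N^{3/4}$ eigenvalues of modulus above $N^{-1/8}$. Hence the image of $\mathcal Z$ is covered by $e^{o(N)}$ balls of radius $\rho+o(1)$. Changing variables and summing over the covering,
$${\rm Vol}\,\mathcal Z\le\mathcal N\,V_\rho\,e^{-N[\beta^2(1-q)^2/2-O(\eta)-o(1)]}.$$
Compare this with (27) and let $\rho\to0$. This completes the proof of (a).

### E. The complexity is positive

At a maximizer, differentiate (14) with $\mu$ fixed. Using (22) and (23),
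$$\beta^2\frac{\partial\Sigma}{\partial\beta^2}=q\,[\kappa-\Delta(1-\xi)].$$
Since $c=0$, the second relation in (26) is an equality. The choice $f=Hv$ in (22) gives $1-j=(1-\xi)(1-e)-\langle YHv\rangle/2q$. Therefore
$$\beta^2\frac{\partial\Sigma}{\partial\beta^2}=-\frac{\Delta\langle YHv\rangle}{2(1-e)} .$$

The ratio $Y/(mv)=\xi(\sinh2H-2H)/(2\tanh H)-2\kappa$ increases strictly with $|H|$. As $\langle Ym\rangle=0$, the function $Ym$ changes sign once in $|H|$, from negative to positive. The ratio $Hv/m=2H/\sinh2H$ decreases strictly with $|H|$. Hence $\langle YHv\rangle<0$, and the derivative is positive.

Since $x_P>0$, the law $\mu$ remains admissible at slightly larger $\beta'$, and $\Sigma_*(\beta')>\Sigma_*(\beta)$. By upper semicontinuity, $\Sigma_*$ attains its maximum on any $[\beta_1,\beta_2]\subset(1,\infty)$, and it can do so only at $\beta_2$. With (20), $\Sigma_*(\beta_2)>\Sigma_*(\beta_1)\ge0$. This proves (c) and Theorem 2. ∎

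## III. Conclusions

For the total annealed complexity in zero field, and for the notion of state used here, the choice left open in [4] is decided in favor of Bray and Moore throughout the spin glass phase. Wherever the supersymmetric saddle point has $x_P<0$, Theorem 1 shows that the solutions it describes are not states.

The sign of the determinant does not appear in the criterion. States are resolved only up to subextensive distances, so a nearly coalescent minimum and saddle count as one state, although they cancel in the signed sum. Equation (24) also links the two properties that distinguish the BM solution. At the saddle point it reads $2\kappa x_P=\beta^2\langle Y^2\rangle$, so the strict Plefka inequality follows from the breaking of the supersymmetry.

Our states have lifetimes that diverge with $N$, and we have not estimated the rate. We have not proved that the maximizer in (14) is unique. The complexity at fixed free energy and the quenched complexity are not treated. Theorem 1 holds sample by sample, so it specifies which TAP solutions those computations have to count.

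## Appendix A: The cavity field for an arbitrary initial condition

**Proof of Lemma 1.** For a smooth $\varphi$ one has $\partial_j\varphi(F_i)=\varphi'(F_i)\partial_jF_i+O(|\partial_jF_i|^2)$, and similarly for several arguments. The error matrix has bounded absolute row and column sums, hence bounded norm. With the rule $\partial_j(fg)=f\partial_jg+g\partial_jf-2\sigma_j\partial_jf\partial_jg$, this proves (ii) except for the statement on $P_t$. In particular $\theta$ is regular.

For (i) we use a Bakry–Émery computation. With $g=P_tf$, the product rule gives
$$\Big(\frac d{dt}-L\Big)|\nabla g|^2=-4\sum_{i,j}c_i(\partial_i\partial_jg)^2-2|\nabla g|^2+2\sum_{i,j}\partial_jg\,\partial_j\theta_i\,(\partial_ig-2\sigma_j\partial_i\partial_jg).$$
We have $|\partial_j\theta_i|\le O(1)|J_{ij}|(1-\theta_i^2)\le O(1)|J_{ij}|\sqrt{c_i}$ and $\sum_iJ_{ij}^2\le K^2$. So the first sum absorbs the second derivatives in the last one, and the right side is at most $O(1)|\nabla g|^2$. The maximum principle gives the gradient bound. The variance bound follows from
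$${\rm Var}_xf(\sigma(t))=4\int_0^tP_s\Big[\sum_ic_i(\partial_iP_{t-s}f)^2\Big](x)\,ds .$$
Applying (i) to $w\cdot F$ for constant $w$ completes (ii).

For (iii), write $E_xX=P_{t_1}(F^1P_{t_2-t_1}(F^2\cdots))$, which is regular. The variance bound follows by conditioning successively at $t_1,t_2,\dots$ and using (i). The last statement follows by iterating
$$P_t'F-P_tF=\int_0^tP'_s\big[(\nabla P_{t-s}F)(\theta'-\theta)\big]ds .\qquad∎$$

**The response as a correlation.** Define the martingales
$$W_j(t)=\int_0^t\frac{1+\sigma_j\theta_j}2(s-)\,\big[d\sigma_j(s)-(\theta_j-\sigma_j)(s)\,ds\big].$$
They are mutually orthogonal, with variance at most $t$. Computing the bracket of $W_j$ with $s\mapsto P_{t-s}\sigma_j(\sigma(s))$ gives
$$\beta E_x(\sigma(t),W(s))=\int_0^{s\wedge t}R_x(t,r)\,dr. \tag{28}$$

Since $E\|\sigma(t)-\sigma(s)\|^2\le4|t-s|$, Riemann sums approximate $W$ and $U$ in mean square, uniformly in $N$ and $x$. Lemma 1(iii) applies to these sums, with three consequences:

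- Scalar products among the $\sigma(t)$ and $W(s)$ concentrate.
- Their means, including (28), are uniform limits of regular scalars. They are equicontinuous in the times and in $\theta$.
- $D(J,b,x)$ is equicontinuous in $(t_l,\lambda_l)$, in $b$, and in $J$ for the operator norm.

**Proof of Proposition 2.** *One row.* Fix $x$, $b$, $i$ and the couplings not involving $i$, the latter with bounded norm. We show that $d_i\to0$ in probability over the row $g=(J_{ij})_{j\ne i}$, uniformly in the fixed data.

Let $E^0$ refer to the dynamics with $g=0$, on a time interval $[0,t_*]$ containing all $t_l$. Removing $g$ changes $\theta$ by $O(N^{-1/2})$ in norm. So it changes $C_x$ and (28) by $o(1)$.

Put $\bar\sigma(t)=\sigma(t)-E^0\sigma(t)$. Scalar products among the $\bar\sigma(t)$ and $W(s)$ concentrate under $E^0$. Those between two independent copies vanish, because all covariance matrices have bounded norm. Now compute the first two moments over $g$ of the joint characteristic function of $g\cdot\bar\sigma(t)$ and $g\cdot W(s)$. This shows that, for most $g$, their finite-dimensional laws are close to the centered Gaussian laws whose covariances are these scalar products.

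Represent the motion of spin $i$ by resampling it at the rings of a rate-one clock, with probabilities $p(\pm1|h)=(1\pm\tanh\beta h)/2$. Condition on the rings $r_1<\dots<r_n\le t_*$. Let $\varsigma\in\{\pm1\}^n$ be the outcomes and $\varsigma(t)$ the resulting path.

This path multiplies the flip rate of spin $j$ by $1+\beta g_j\varsigma(t)\delta W_j+O(g_j^2)$, where $\delta W_j$ is the jump of $W_j$ at that flip. The likelihood ratio of the other spins therefore satisfies
$$\log\mathcal L_\varsigma=\beta\int\varsigma\,d(g\cdot W)-\frac{\beta^2}2\sum_jg_j^2[W_j]_{t_*}+o(1)=\beta\int\varsigma\,d(g\cdot W)-\frac{\beta^2}2E^0\|W(t_*)\|^2+o(1)$$
in probability. Also $E^0\mathcal L_\varsigma^4\le e^{O(|g|^2)}$.

In the Gaussian limit, $\mathcal L_\varsigma$ is a Cameron–Martin density. By (28) it shifts $g\cdot\bar\sigma(t)$ by $(R\varsigma)(t)=\int_0^tR_x(t,s)\varsigma(s)ds$.

Put $\bar h(t)=b_i+g\cdot E^0\sigma(t)$, and let $\zeta$ be a centered Gaussian process with covariance $C_x$. Let $f$ be a bounded Lipschitz or a linear function of the values at the times $t_l$. Then
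$$\begin{aligned}E_x[f(U_i-\bar h)\mid\text{rings}]&=\sum_\varsigma E^0\Big[\mathcal L_\varsigma\,f(g\cdot\bar\sigma-R\varsigma)\prod_kp\big(\varsigma_k|(\bar h+g\cdot\bar\sigma)(r_k)\big)\Big]\\&=E\Big[f(\zeta)\sum_\varsigma\prod_kp\big(\varsigma_k|(\bar h+\zeta+R\varsigma)(r_k)\big)\Big]+o(1).\end{aligned}$$
The error is uniform in $\bar h$, since $p$ is bounded and Lipschitz. The last sum equals $1$, because $(R\varsigma)(r_k)$ depends only on earlier outcomes. The errors are dominated by $O(2^n)$, so we can average over the clock. This gives $d_i\to0$.

*From one row to all initial conditions.* Fix $x$ and $b$. Suppose that the event $\{\|J\|_{\rm op}\le K,\ D>\epsilon\}$ has probability at least $e^{-\Lambda N}$ along a subsequence. Draw $J$ conditioned on it, and put $J^s=e^{-s}J+\sqrt{1-e^{-2s}}\,\tilde J$, with $\tilde J$ an independent SK matrix.

For small fixed $s$, equicontinuity gives $D(J^s,b,x)>\epsilon/2$ and $\|J^s\|_{\rm op}\le K+1$ with high probability. Since $d_i\le2$, the events $A_i=\{\|J^s\|_{\rm op}\le K+1,\ d_i>\epsilon/4\}$ have average probability at least $\epsilon/8-o(1)$.

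On the other hand, the conditioned law has relative entropy at most $\Lambda N$. Along the Ornstein–Uhlenbeck flow, the relative Fisher information in standardized coordinates is minus the derivative of the entropy, and it decreases. At time $s$ it is therefore at most $\Lambda N/s$.

Let $\mathcal H_i$ be the mean conditional relative entropy of row $i$ of $J^s$, given the other entries. Each entry lies in two rows, so the Gaussian logarithmic Sobolev inequality gives $\sum_i\mathcal H_i\le\Lambda N/s$.

Under the SK law, the conditional probability of $A_i$ is at most some $o_N\to0$, by the first part. The entropy inequality now gives
$$\frac1N\sum_i\mathbb P(A_i)\le\frac{\Lambda/s+\log2}{\log(1/o_N)}\to0,$$
a contradiction. Since $\Lambda$ is arbitrary, we can take a union bound over the $2^N$ values of $x$ and an exponentially large net of fields $b$. ∎

## Appendix B: The spectrum and the determinant of the Hessian

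We prove Lemma 6. Statement (i) is Plefka's semi-convexity [5]. Statement (iii) is the choice $B=0$ discussed in [4] and justified in [9, 10]. We first fix $H$ and take $J'=J$.

Let $g$ be a standard Gaussian vector and $0\le\omega\le1/2$. Adding an independent Gaussian diagonal to $J$ can only increase the expectation below. The Sudakov–Fernique inequality compares $x\cdot Jx$ with $2g\cdot x/\sqrt N$ on the unit sphere, and gives
$$\begin{aligned}\mathbb E\sup_{\|d-v\|\le\eta_0}\lambda_{\max}\big(\beta J-{\rm diag}(1/d)\big)&\le-\omega+\beta^2\,\mathbb E\sup_d\frac1N\sum_i\frac{g_i^2d_i}{1-\omega d_i}\\&\le S-\omega x_P+2\beta^2\omega^2+7\beta^2\eta_0 .\end{aligned}$$
The supremum concentrates. Taking $\omega=\eta_0=0$ gives (i). Taking $\omega=x_0/4\beta^2$ and $\eta_0$ small gives (ii).

For (iii) we use Pastur's theorem [21]. If the spectral law of a deterministic matrix $A$ converges, then so does that of $A-\beta J$, in probability. The limit $g$ of $N^{-1}{\rm Tr}(A-\beta J+\omega)^{-1}$ satisfies $g=\langle(A+\omega-\beta^2g)^{-1}\rangle$ for nonreal $\omega$.

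The laws of $H$ are tight, so we may argue along convergent subsequences. By (i), $g$ extends analytically to $\omega>0$. With $\zeta=\omega+S-\beta^2g$, the equation becomes
$$g=\Big\langle\frac v{1+v\zeta}\Big\rangle,\qquad \zeta\Big(x_P+\beta^2\zeta\Big\langle\frac{v^3}{1+v\zeta}\Big\rangle\Big)=\omega .$$
The root $\zeta$ is positive for large $\omega$. It cannot vanish while $\omega>0$, so it stays positive. The bound on $\|H\|$ keeps $\langle v^3\rangle$ away from zero. Hence $x_P\ge-\omega$ implies $\zeta=O(\sqrt\omega)$ and $g=1-q+O(\sqrt\omega)$.

Now $\lim_N\ell(v,\omega)=\beta^2g^2/2+\langle\log(1+v\zeta)\rangle$. Indeed, both sides have derivative $g$ in $\omega$, and both equal $\langle\log(1+v\omega)\rangle+O(1/\omega)$ for large $\omega$. This gives (iii).

Thus, for each $H$, the matrices that satisfy (i)–(iii) and have norm at most $3$ form a set of probability at least $1/2$. As in (12), $J$ is farther than $N^{1/4}$ from this set with probability at most $e^{-N^{3/2}/4}$. Take a union bound over a grid of mesh $1/N$, which has $e^{O(N\log N)}$ points. Moving $H$ to the grid multiplies each $v_i$ by $1+O(1/N)$, which preserves the conclusions after a small decrease of $\eta_0$. ∎
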